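# CONVEX UP TO A BOUNDARY LAYER: INPUT REALIZABILITY FOR ADDITIVE PERSISTENCE FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stability theorems enclose the persistence features that a perturbed input can have, but do not say which of them occur. An exact answer is known for the cycle lifetimes of a graph filtration in which all cycles die together. We allow variable deaths, several homological degrees at once and any coefficient field, for $m$ features that are sums over bars with bounded kernels. Smooth persistence images and binned Betti curves are examples.

Our main theorem states that, outside a boundary layer, every point in the convex hull of the image of an input box is attained exactly. For a box of radius $\epsilon$ and a filtration computed locally from a $D$-dimensional grid of $N$ samples, the layer has thickness $O(\epsilon m^{1/D}N^{1-1/D})$, whereas the stability bound has order $\epsilon N$. For max–min filtrations of any complex, including Vietoris–Rips filtrations with perturbed edge weights, the thickness is $O(m\epsilon\omega)$, where $\omega$ is the largest fluctuation of the persistent Betti numbers over the box. Both orders are attained with four features, the first for $D\ge2$.

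For images with independent full-support pixel noise, fixed smooth linearly independent features and small radii, convex relaxation therefore gives the flip radius of every query within a factor $1+O(N^{-1/D})$, with high probability. At any fixed accuracy, a suitable convex set is computable in linear time once the nominal features are known. On general bounded-degree graphs, approximating the flip radius within some fixed factor is NP-hard.

## 1 INTRODUCTION

A stability bound can show that a topological classifier is robust. When the bound fails, it leaves open whether the classifier is fragile or the bound is loose. Deciding this requires the set of features that admissible inputs actually produce.

TopoNeSy (Anonymous, 2027) determines that set for one filtration. If a graph has no two-dimensional cells before a common terminal time, an $\ell_\infty$ ball of edge times maps onto an ordered box of $H_1$ lifetimes. The same paper gives counterexamples for variable deaths, joint $H_0/H_1$ targets and unequal coordinate budgets. Most persistence pipelines have at least one of these properties.

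We ask what replaces the ordered box. For additive features, the answer is a convex set, up to a boundary layer of explicit thickness. A target outside the convex set is excluded by one linear inequality. A target deeper than the layer has an exact input preimage. Thus, outside the layer, joint realizability of affine predicates reduces to optimizing one linear score at a time.

The main obstacle is that persistence is not local, since a single cell can change the pairing of arbitrarily many bars. We show that the contribution of each cell is nevertheless stable, with a constant independent of the size of the complex. A degree argument then converts approximate additivity into exact attainment. The contributions are:

- an image-and-lift theorem for additive features of local or max–min filtrations, on arbitrary input boxes;
- a $(1+\delta)$ reduction of flip radii to convex sets under a growth condition, which we prove for noisy images, with a linear-time construction at fixed accuracy;
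- matching lower bounds on the layer, and hardness results for the exact and the nonlocal problems.

## 2 CONVEX IMAGE, EXACT LIFT, AND VERIFICATION

Fix a finite simplicial or cubical complex $K$ and a field. An input $y\in[0,1]^V$ gives each cell $\sigma$ an entry time $f_\sigma(y)\in[0,1]$. Each $f_\sigma$ is 1-Lipschitz for $\|\cdot\|_\infty$, and no cell enters before its faces. Put $K_t(y)=\{\sigma:f_\sigma(y)\le t\}$ and
$$\beta_k^y(s,t)=\operatorname{rank}\big(H_k(K_s(y))\to H_k(K_t(y))\big),\qquad s\le t .$$
In the diagram $\mathrm{Dgm}_k(y)$, classes that never die receive death time one. The nominal input is $x$, and $\mathcal B(x,\epsilon)=\{y\in[0,1]^V:\|y-x\|_\infty\le\epsilon\}$.

### 2.1 THE IMAGE OF AN INPUT BOX

Fix any norm on $\mathbb R^m$, with closed unit ball $U$ and dual unit sphere $\Sigma$. Sums over $k$ run over a fixed set of degrees.

**Definition 1 (Additive features).** *An additive feature map is*
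$$\Phi(y)=\sum_k\sum_{(b,d)\in \mathrm{Dgm}_k(y)}\phi_k(b,d),\qquad \phi_k(b,d)=\int_b^d u_k(t)\,dt+\iint_{b\le s\le t\le d}w_k(s,t)\,ds\,dt,$$
*where the kernels $u_k,w_k$ are measurable and take values in $U$.*

Equivalently,
$$\Phi(y)=\sum_k\Big(\int_0^1u_k(t)\beta^y_k(t,t)\,dt+\iint_{0\le s\le t\le1}w_k(s,t)\beta_k^y(s,t)\,ds\,dt\Big).\tag{1}$$
After rescaling, every $C^2$ function $\phi_k$ that vanishes on the diagonal qualifies: take $u_k(t)=\partial_d\phi_k(t,t)$ and $w_k=-\partial_b\partial_d\phi_k$. This includes persistence images (Adams et al., 2017) whose weight is smooth and vanishes on the diagonal. Binned Betti curves, Euler curves and rank invariants also qualify.

**Definition 2 (Two classes of filtrations).** *A filtration is* local, *of dimension $D$ and range $R$, if the following hold.*

- *Its input coordinates sit on the $N=n^D$ points of the grid $\{1,\dots,n\}^D$, at most $R$ per point.*
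- *Each cell has a nonempty support in the grid, of $\ell_\infty$-diameter at most $R$, that contains the supports of its faces.*
- *Each $f_\sigma$ reads only coordinates in the support of $\sigma$, and each grid point lies in the supports of at most $R$ cells.*

*A filtration is* ordinal *if each $f_\sigma$ is built from input coordinates and the constant zero by maxima and minima.*

Cubical filtrations of time series, images and volumes belong to both classes, with the raw samples as inputs. They remain local after a 1-Lipschitz convolutional front end with bounded receptive field. Vertex filtrations, Rips filtrations of edge weights and the TopoNeSy filtration are ordinal.

For a box $A$, define
$$\omega=\max_{0\le s\le t\le1}\ \sum_k\Big(\max_{y\in A}\beta_k^y(s,t)-\min_{y\in A}\beta_k^y(s,t)\Big).$$

**Theorem 1 (Convex image and exact lift).** *Let $\Phi$ be additive, and let $A$ be a product of closed intervals with $x\in A\subseteq\mathcal B(x,\epsilon)$. Put $\mathcal I=\Phi(A)$ and $\mathcal C=\operatorname{conv}\mathcal I$. Then*
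$$\{z:z+\eta U\subseteq\mathcal C\}\ \subseteq\ \mathcal I\ \subseteq\ \mathcal C\ \subseteq\ \mathcal I+\eta U,\tag{2}$$
*where*

*(a) $\eta=c\,\epsilon\, m^{1/D}N^{1-1/D}$ for a local filtration, with $c$ depending only on $D$ and $R$;*

*(b) $\eta=165\,m\,\epsilon\,\omega$ for an ordinal filtration of any complex.*

Part (a) rests on a refinement of stability.

**Lemma 1 (Stability of added cells).** *Let $\Phi'$ be the feature map of a subcomplex $K'\subseteq K$, with the restricted filtration. For all inputs $y,y'$,*
$$\|(\Phi-\Phi')(y)-(\Phi-\Phi')(y')\|\le 6\,|K\setminus K'|\,\|y-y'\|_\infty .$$

*Outline of the proof of Theorem 1.* Arrange the coordinates on a line, by position in case (a) and by nominal value in case (b). The effect of perturbing an interval of this line is nearly independent of the perturbation elsewhere. A maximizer of $\langle\theta,\Phi\rangle$ is therefore nearly optimal on each interval, and maximizers can be spliced at little cost. Sliding the splice points gives a continuous family of near-maximizers indexed by $\theta\in\Sigma$. Their features surround every target that lies deep in $\mathcal C$. Since $A$ is contractible, each such target is attained. Appendix A gives the full proofs. □

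**The size of the layer.** Lemma 1 with $K'=\varnothing$ encloses $\mathcal I$ in a ball of radius $6\epsilon|K|$, which is $O(\epsilon N)$ for local filtrations. The layer in (a) is a fraction $O((m/N)^{1/D})$ of $\epsilon N$, however small $\epsilon$ is. For a time series it is $O(m\epsilon)$, whatever the length.

For Rips features in degrees zero and one, $\omega$ is at most three times the largest number of nominal edge weights and $H_1$ deaths in a window of length $2\epsilon$ (Appendix A.4). If that number is $O(\epsilon|E|)$, where $E$ is the edge set, the layer in (b) is $O(m\epsilon^2|E|)$.

### 2.2 FROM TARGETS TO FLIP RADII

Write $\mathcal I_\epsilon$, $\mathcal C_\epsilon$ and $\eta(\epsilon)$ for the objects of Theorem 1 with $A=\mathcal B(x,\epsilon)$. Let $h_\epsilon(\theta)=\max_{z\in\mathcal I_\epsilon}\langle\theta,z\rangle$. A *query* is any function $q:\mathbb R^m\to\{0,1\}$, and its opposite set is $O=\{z:q(z)\ne q(\Phi(x))\}$. The flip radius and its convex relaxation are
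$$r_q^\star=\inf\{\epsilon:\mathcal I_\epsilon\cap O\ne\varnothing\},\qquad r_q^{\rm conv}=\inf\{\epsilon:\mathcal C_\epsilon\cap O\neq\varnothing\}.$$

**Definition 3 (Growth).** *The input $x$ has* growth rate $\gamma>0$ up to $\epsilon_1$ *if $h_{\epsilon+\tau}(\theta)\ge h_\epsilon(\theta)+\gamma\tau$ for all $\theta\in\Sigma$ and $0<\tau\le\epsilon\le\epsilon_1$. Equivalently, $\mathcal C_\epsilon+\gamma\tau U\subseteq\mathcal C_{\epsilon+\tau}$.*

**Theorem 2 (Near-minimum-distance lift).** *In either case of Theorem 1, let $x$ have growth rate $\gamma$ up to $\epsilon_1$. If $0<\delta\le1$ and $\eta(2\epsilon_1)\le\delta\gamma\epsilon_1$, then*
$$\mathcal I_\epsilon\subseteq\mathcal C_\epsilon\subseteq\mathcal I_{(1+\delta)\epsilon}\qquad(0<\epsilon\le\epsilon_1).$$
*Hence $r_q^{\rm conv}\le r_q^\star\le(1+\delta)\,r_q^{\rm conv}$ for every query with $r_q^{\rm conv}<\epsilon_1$.*

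*Proof.* The ratio $\eta(\epsilon)/\epsilon$ is nondecreasing, so $\eta((1+\delta)\epsilon)\le\delta\gamma\epsilon$. For $z\in\mathcal C_\epsilon$, growth gives $z+\delta\gamma\epsilon U\subseteq\mathcal C_{(1+\delta)\epsilon}$. Apply Theorem 1 at radius $(1+\delta)\epsilon$, and take infima. □

The query need not be continuous. Taking $O=\{z\}$ bounds the distance from $x$ to the nearest exact preimage of $z$.

Growth holds in two general situations. The first depends only on the nominal diagram, through
$$\kappa=\min_{\theta\in\Sigma}\max_\psi\ \sum_k\sum_{(b,d)\in\mathrm{Dgm}_k(x)}\big\langle\theta,\ \psi(b)\,\partial_b\phi_k(b,d)+\psi(d)\,\partial_d\phi_k(b,d)\big\rangle ,$$
where $\psi$ ranges over the 1-Lipschitz functions on $[0,1]$ that vanish at both ends.

**Proposition 1 (Sources of growth).**

*(i) Let the filtration be ordinal, with $M$ cells in the degrees read. Let each $\phi_k$ be $C^2$, with all first and second partial derivatives in $U$. If $\kappa>0$, then $x$ has growth rate $\kappa/2$ up to $\kappa/(20M)$.*

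*(ii) Let $K$ be the cubical complex on an $n^D$ pixel grid, $n\ge5$, where each cube enters at its largest vertex value. Suppose that the degrees read are below $D$, that each $\phi_k$ is $C^1$, and that no $\theta\neq0$ annihilates all the $\phi_k$. Let the pixels of $x$ be independent, each with law at least $p>0$ times Lebesgue measure on $[0,1]$. Then, with probability at least $1-me^{-\gamma_0N}$, the input $x$ has growth rate $\gamma_0N$ up to $\epsilon_1$. Here $\epsilon_1>0$ depends only on the features, and $\gamma_0\in(0,1]$ only on the features, $D$ and $p$.*

Part (ii) covers an arbitrary image plus independent Gaussian noise of fixed variance, clipped to $[0,1]$. For large $N$, Theorem 2 then applies with $\delta=O(N^{-1/D})$, simultaneously for all queries.

### 2.3 COMPUTING THE IMAGE

We count arithmetic operations and evaluations of $f_\sigma$ and of the coordinates of $\phi_k$.

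**Theorem 3 (Linear-time description).** *Let the filtration be local, let $A$ and $\mathcal C$ be as in Theorem 1, and let $0<\xi\le1$. Given $\Phi(x)$, one can compute in $\exp(O(\xi^{-D}\log(2/\xi)))\,mN$ operations a polytope $P$ within Hausdorff distance $\xi\epsilon N$ of $\mathcal C$. It is presented as a Minkowski sum of convex hulls of listed points. For each $z\in P$, one linear program yields an input $y\in A$ with*
$$\|\Phi(y)-z\|\le\xi\epsilon N+O(m\epsilon\,\xi^{-D}).$$
*The implicit constants depend only on $D$ and $R$.*

The construction enumerates perturbations of small blocks and adds their effects. Lemma 1 bounds the error from ignoring the cells between blocks.

**Corollary 1 (Verification on noisy images).** *On the event in Proposition 1(ii), let $0<\epsilon\le\epsilon_1$ and $CN^{-1/D}\le\delta\le1$. Given $\Phi(x)$, one can compute in $\exp(O(\delta^{-D}\log(2/\delta)))\,N$ operations a convex set $P^+$ with*
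$$\mathcal I_\epsilon\subseteq P^+\subseteq\mathcal I_{(1+\delta)\epsilon}.$$
*Here $C$ and the implicit constant depend only on the features, $D$ and $p$.*

*Proof.* Take $\xi=\gamma_0\delta/4$ and $P^+=P+\xi\epsilon NU$. Then $\mathcal C_\epsilon\subseteq P^+\subseteq\mathcal C_\epsilon+\frac12\gamma_0N\delta\epsilon\,U$. For large $C$ we also have $\eta((1+\delta)\epsilon)\le\frac12\gamma_0N\delta\epsilon$. Growth and Theorem 1 finish the proof. □

One feature-space test now gives a conclusion either way. If $P^+$ misses $O$, the answer is invariant on $\mathcal B(x,\epsilon)$. If $P^+$ meets $O$, an adversarial image exists within distance $(1+\delta)\epsilon$. For the sup norm and a Boolean function of $J$ affine predicates, the test needs at most $2^J$ linear programs, each of size linear in $N$ at fixed $\delta$.

## 3 RELATED WORK AND POSITIONING

**Certificates from stability.** Bottleneck and Wasserstein stability (Cohen-Steiner et al., 2007; Skraba & Turner, 2020) give enclosures. Agerberg et al. (2025) combine stable vectorizations with Lipschitz networks to bound the robust radius from below. Roos Hoefgeest & Slot (2026) study whether a single bar survives deletions. Our results bound the flip radius of an arbitrary query from both sides.

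**Converses to stability.** The closest work is TopoNeSy (Anonymous, 2027), from which we take the realizability question and the idea of order-preserving perturbations in Proposition 1(i). Its identity has no error term, and its sorted coordinates are not additive features, so neither theorem contains the other. Lesnick (2015) realizes interleavings on a space built for the purpose, whereas our complex and nominal input are given. Bauer et al. (2012) optimally remove short bars on surfaces, and Attali et al. (2015) prove a related simplification problem NP-hard in three dimensions. Leygonie & Tillmann (2022) describe individual fibers as polyhedral complexes.

**Near-additivity.** Hiraoka et al. (2018) show that adding a simplex changes each persistent Betti number by at most one, and deduce laws of large numbers. That estimate bounds the size of $\Phi-\Phi'$. Lemma 1 bounds its variation, which supplies the factor $\epsilon$ needed for multiplicative statements about radii.

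**Convexification.** Sums of many sets are almost convex by the Shapley–Folkman lemma (Starr, 1969), whose usual proof is our rounding step. Mixing solutions along a few intervals is an idea from necklace splitting (Alon, 1987). The block enumeration follows classical approximation schemes (Lipton & Tarjan, 1980; Hochbaum & Maass, 1985). What we add are the two interaction bounds for persistence and their use to obtain exact preimages.

## 4 SHARPNESS

The layer already occurs in the TopoNeSy filtration, once $H_0$ and $H_1$ are read together.

**Proposition 2 (The layer is necessary).** *Filter a graph on $N$ vertices by its edge times, with vertices born at zero. Let $x\equiv\frac12$ and $0<\epsilon\le\frac12$. Take as features the integrals of the two Betti curves over $[\frac12-\epsilon,\frac12]$ and over $[\frac12,\frac12+\epsilon]$, with the sup norm. Then some point of $\mathcal C_\epsilon$ has distance from $\mathcal I_\epsilon$ of order at least*

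*(a) $\epsilon N^{1-1/D}$ on the discrete torus of fixed dimension $D\ge2$, where the filtration is local;*

*(b) $\epsilon N$ on simple 14-regular Ramanujan graphs, where $\omega=7N$.*

Growth alone does not make the radius easy to compute.

**Proposition 3 (Hardness).** *Consider vertex filtrations of graphs, a threshold query on total $H_0$ persistence, and inputs whose growth rate is proportional to the number of vertices.*

*(a) For some $\delta_0>0$, approximating $r_q^\star$ within a factor $1+\delta_0$ is NP-hard on graphs of maximum degree three.*

*(b) Computing $r_q^\star$ exactly is NP-hard for local filtrations with $D=2$ and a fixed range.*

## 5 DISCUSSION AND LIMITATIONS

The results are asymptotic. The constants in Proposition 1(ii) and Theorem 3 are far from practical, and we report no experiments. Theorem 1(b) is informative only when $m\epsilon$ is small, and it comes with no efficient algorithm. Exact preimages are obtained by a degree argument, so only the approximate preimages of Theorem 3 are constructive. The linear running time excludes the final feature-space test.

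Features that select individual bars, such as the longest lifetime, are not covered. Edge weights in Rips filtrations are perturbed independently, with no metric constraint. Raw samples are covered when the filtration is local or ordinal in them, which is not the case for coherence graphs computed from signals.

## APPENDIX ROADMAP

Appendix A proves Lemma 1 and Theorem 1. Appendix B establishes growth, Appendix C constructs the polytope, and Appendix D proves the lower bounds.

## A THE IMAGE THEOREM

For subcomplexes $X\subseteq Y$, let $\rho_k(X,Y)$ be the rank of $H_k(X)\to H_k(Y)$. In terms of cycles and boundaries,
$$\rho_k(X,Y)=\dim\big(Z_k(X)+B_k(Y)\big)-\dim B_k(Y).\tag{3}$$

### A.1 STABILITY OF ADDED CELLS

*Proof of Lemma 1.* Put $\epsilon=\|y-y'\|_\infty$. By adding the missing cells in order of dimension, we may assume that $K=K'\cup\{\sigma\}$. Let $j=\dim\sigma$, $Z_s=Z_{j-1}(K'_s(y))$ and $B_t=B_{j-1}(K'_t(y))$. For real $s\le t$, define
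$$\chi_1=\mathbf 1[f_\sigma(y)\le s,\ \partial\sigma\in B_s],\qquad \chi_2=\mathbf 1[f_\sigma(y)\le t,\ \partial\sigma\in B_t],\qquad \chi_3=\mathbf 1[f_\sigma(y)\le t,\ \partial\sigma\in Z_s+B_t].$$

In degree $j$, adding $\sigma$ leaves the boundaries unchanged. It creates a cycle by time $s$ exactly when $\chi_1=1$. That cycle involves $\sigma$, so it is independent of all chains of $K'$. Thus $\beta_j(s,t)$ changes by $\chi_1$. In degree $j-1$, the vector $\partial\sigma$ joins $B_t$ when $f_\sigma(y)\le t$. By (3), $\beta_{j-1}(s,t)$ changes by $\chi_2-\chi_3$. No other degree changes.

Fix $\ell\ge0$ and restrict to the line $t=s+\ell$. Each $\chi_i$ is then a nondecreasing $\{0,1\}$-valued function of $s$. Since $K_t(y)\subseteq K_{t+\epsilon}(y')$ for all $t$, we have $\chi_i^y(s)\le\chi_i^{y'}(s+\epsilon)$, and the same holds with $y$ and $y'$ exchanged. So $\chi_i^y$ and $\chi_i^{y'}$ disagree on a set of length at most $\epsilon$.

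Each line therefore contributes at most $3\epsilon$. The first integral in (1) is the line $\ell=0$, and the second integrates over $\ell\in[0,1]$. The total is at most $6\epsilon$. □

Taking $K'=\varnothing$ shows that $\Phi$ is continuous.

### A.2 WEAK INTERACTION IMPLIES EXACT ATTAINMENT

Let $A=A_1\times\dots\times A_\nu$ be a product of compact convex sets, let $x\in A$, and let $\Phi:A\to\mathbb R^m$ be continuous. For $I\subseteq\{1,\dots,\nu\}$, let $y_I$ agree with $y$ on $I$ and with $x$ elsewhere. Define
$$e(I)=\max_{y\in A}\|\Phi(y)-\Phi(y_I)-\Phi(y_{I^c})+\Phi(x)\|,\qquad \Lambda=\max_i\max_{y,y'\in A}\|\Phi(y_{\{i\}})-\Phi(y'_{\{i\}})\|.$$
Let $\mathcal E$ be the largest value of $\sum_je(I_j)$ over partitions of $\{1,\dots,\nu\}$ into at most $2m$ intervals $I_j$.

**Lemma 2.** *The inclusions (2) hold for every $\eta>4\mathcal E+\min(m,\nu)\Lambda$.*

*Proof.* Translate so that $\Phi(x)=0$. For $\theta\in\Sigma$, let $h(\theta)=\max_y\langle\theta,\Phi(y)\rangle$ and $h_I(\theta)=\max_y\langle\theta,\Phi(y_I)\rangle$.

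*Splitting.* Let $I_1,\dots,I_r$ be a partition into at most $2m$ intervals. Apply the definition of $e(I_j)$ to the input $y_{I_j\cup\dots\cup I_r}$ and sum over $j$. This gives
$$\Big\|\Phi(y)-\sum_j\Phi(y_{I_j})\Big\|\le\mathcal E,\qquad\text{and hence}\qquad h\le\sum_jh_{I_j}+\mathcal E.\tag{4}$$

*Restriction.* Suppose that $\langle\theta,\Phi(y)\rangle\ge h(\theta)-\alpha$. Replacing $y$ on $I$ by a maximizer for $h_I$ shows that $h\ge h_I+\langle\theta,\Phi(y_{I^c})\rangle-e(I)$. Also $h-\alpha\le\langle\theta,\Phi(y_I)+\Phi(y_{I^c})\rangle+e(I)$. Together these give
$$\langle\theta,\Phi(y_I)\rangle\ge h_I(\theta)-2e(I)-\alpha.\tag{5}$$

*Continuous splicing.* Let $Q$ be either $\{0\}$ or $\eta U$, with support function $h_Q$, and fix $\alpha>0$. Points of $A$ and $Q$ that are optimal for one direction remain within $\alpha$ of optimal for nearby directions. The sphere $\Sigma$ has covering dimension $m-1$. Hence there is a finite continuous partition of unity $(\lambda_a)$ on $\Sigma$, with at most $m$ terms nonzero at each point, together with points $y^a\in A$ and $v^a\in Q$ that are within $\alpha$ of optimal wherever $\lambda_a>0$.

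Divide $[0,\nu]$ into consecutive intervals $J_a(\theta)$ of lengths $\nu\lambda_a(\theta)$, in a fixed order of the indices $a$. Set
$$y(\theta)_i=\sum_a\big|J_a(\theta)\cap[i-1,i]\big|\;y^a_i,\qquad v(\theta)=\sum_a\lambda_a(\theta)\,v^a .$$
These are continuous maps from $\Sigma$ to $A$ and to $Q$.

For fixed $\theta$, at most $\min(m-1,\nu)$ indices $i$ have a cut point inside $(i-1,i)$. Treat each of these as a singleton interval. Its score falls short of $h_{\{i\}}$ by at most $\Lambda$. The other indices form at most $m$ intervals, and on each of them $y(\theta)$ copies one nearly optimal $y^a$. Applying (5) to these intervals and then both parts of (4), we get
$$\langle\theta,\Phi(y(\theta))+v(\theta)\rangle\ge h(\theta)+h_Q(\theta)-4\mathcal E-\min(m,\nu)\Lambda-(m+1)\alpha .$$
For small $\alpha$, the right side exceeds $h(\theta)+h_Q(\theta)-\eta$.

*Degree.* Suppose that $z+\eta U\subseteq\mathcal C+Q$. Then $\langle\theta,z\rangle\le h(\theta)+h_Q(\theta)-\eta$ on $\Sigma$. Define a continuous map on the dual unit ball by
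$$F(\tau\theta)=\Phi\big(x+\tau(y(\theta)-x)\big)+\tau v(\theta)-z,\qquad 0\le\tau\le1 .$$
We have shown that $\langle\theta,F(\theta)\rangle>0$ on $\Sigma$. The straight homotopy from $F$ to the identity therefore has no zero on $\Sigma$. So $F$ has Brouwer degree one and vanishes somewhere, which means that $z\in\mathcal I+Q$.

The choice $Q=\{0\}$ gives the first inclusion of (2), and $Q=\eta U$ gives the last. □

If $\eta=0$ in Theorem 1, then $\Phi$ is constant on $A$ and there is nothing to prove. Assume from now on that $\eta>0$.

### A.3 LOCAL FILTRATIONS

*Proof of Theorem 1(a).* Use one factor of $A$ per grid point. For a set $I$ of grid points, let $K_I$ be the subcomplex of cells supported in $I$. Let $S(I)$ be the set of cells whose support meets both $I$ and $I^c$.

The complex $K\setminus S(I)$ is the disjoint union of $K_I$ and $K_{I^c}$. Its feature map is a function of the coordinates in $I$ plus a function of those in $I^c$, so it contributes nothing to $e(I)$. Lemma 1, applied to the pairs $(y,y_I)$ and $(y_{I^c},x)$, gives
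$$e(I)\le12\,\epsilon\,|S(I)|.$$
Similarly, deleting the at most $R$ cells whose support contains a given point gives $\Lambda\le12\epsilon R$.

Place the grid in a dyadic cube with at most $2^DN$ points. Order these points recursively, one dyadic subcube after another. An interval $I$ of length $\ell$ in this order is a disjoint union of dyadic cubes, with fewer than $2^{D+1}$ of each side length. A cube of side $2^i$ is crossed by the supports of at most $2DR^22^{i(D-1)}$ cells. For $D\ge2$, summing the geometric series gives $|S(I)|=O(\ell^{1-1/D})$. For $D=1$ this holds directly, since an interval has two ends.

By concavity, any $2m$ disjoint intervals satisfy $\sum_j\ell_j^{1-1/D}\le(2m)^{1/D}(2^DN)^{1-1/D}$. Hence $\mathcal E=O(\epsilon m^{1/D}N^{1-1/D})$. Since also $\min(m,N)\le m^{1/D}N^{1-1/D}$, Lemma 2 applies. □

### A.4 ORDINAL FILTRATIONS

*Proof of Theorem 1(b).* Use one factor per coordinate, ordered by nominal value. For $t\ge0$, the complex $K_t(y)$ is a monotone function of the set $\{v:y_v\le t\}$. For $y\in A$, it therefore depends only on the coordinates in
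$$W_t=\{v:|x_v-t|\le\epsilon\}.$$
Let $\bar x$ be the top corner of $A$, and put $L_t=K_t(\bar x)$. Then $L_t\subseteq K_t(y)\subseteq L_{t+2\epsilon}$ for all $y\in A$.

Let $I$ be an interval whose nominal values run from $a$ to $a'$. Let $T$ be the set of levels within $\epsilon$ of $a$ or $a'$, so $|T|\le4\epsilon$. Call a level $t\notin T$ *inner* if $a<t<a'$, and *outer* otherwise. Inner levels have $W_t\subseteq I$, and outer levels have $W_t\cap I=\varnothing$. Fix $y\in A$ and put
$$\mu_k=\beta_k^y-\beta_k^{y_I}-\beta_k^{y_{I^c}}+\beta_k^x .$$
By (1), it suffices to integrate $\sum_k|\mu_k|$ over the diagonal and over the triangle.

We always have $\sum_k|\mu_k|\le2\omega$. The pairs $(s,t)$ with a level in $T$ have length at most $4\epsilon$ on the diagonal and area at most $4\epsilon$ in the triangle. They contribute at most $16\epsilon\omega$. If $s$ and $t$ are both inner or both outer, then $\mu_k(s,t)=0$.

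In the remaining case $t>s+2\epsilon$, and
$$\mu_k(s,t)=\big[\rho_k(K_s(y),K_t(y))-\rho_k(K_s(y),K_t(x))\big]-\big[\rho_k(K_s(x),K_t(y))-\rho_k(K_s(x),K_t(x))\big].$$
Fix $s$. For $X\in\{K_s(y),K_s(x)\}$ and $Y\supseteq X$, define
$$g_{k,X}(Y)=\rho_k(X,Y)-\rho_k(L_s,Y)=\dim\frac{Z_k(X)+B_k(Y)}{Z_k(L_s)+B_k(Y)} .$$
This is nonnegative. It does not increase with $Y$, because enlarging $Y$ induces a surjection of these quotients. Replacing $\rho_k$ by $g_{k,X}$ in the formula for $\mu_k$ changes nothing, since the subtracted terms cancel. With $G_X(t)=\sum_kg_{k,X}(L_t)$, we obtain
$$\sum_k|\mu_k(s,t)|\le\sum_X\big(G_X(t)-G_X(t+2\epsilon)\big).$$

For $s+2\epsilon<t\le1$, the sets $W_s$ and $W_t$ are disjoint. So some input in $A$ has complexes $X$ and $L_t$ at levels $s$ and $t$. Comparing it with $\bar x$ gives $G_X(t)\le\omega$. As $G_X$ is nonnegative and nonincreasing, the integral of $G_X(t)-G_X(t+2\epsilon)$ over these $t$ is at most $2\epsilon\omega$. The two choices of $X$ thus contribute at most $4\epsilon\omega$ after integration over $s$. In total,
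$$e(I)\le20\,\epsilon\,\omega.$$

A single coordinate affects only a window of levels of length $2\epsilon$, so $\Lambda\le4\epsilon\omega$. Therefore $4\mathcal E+m\Lambda\le164\,m\epsilon\omega$, and Lemma 2 applies. □

**The bound on $\omega$ for Rips features.** By (3), the fluctuation of $\beta_k(s,t)$ is at most the nominal increase of $\dim Z_k$ across $[s-\epsilon,s+\epsilon]$ plus that of $\dim B_k$ across $[t-\epsilon,t+\epsilon]$. The vertices are fixed at zero, so $Z_0$ does not fluctuate. Across a window, $\dim B_0$ and $\dim Z_1$ each increase by at most the number of edges in it. Finally, $\dim B_1=\dim Z_1-\dim H_1$ increases by at most the number of edges plus the number of $H_1$ deaths. Adding these gives the bound stated in Section 2.1.

## B GROWTH

Fix $\theta\in\Sigma$ and $0<\tau\le\epsilon\le\epsilon_1$, and let $y\in\mathcal B(x,\epsilon)$ attain $h_\epsilon(\theta)$. In each case we improve $y$ by a move of size at most $\tau$.

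### B.1 REPARAMETRIZING THE LEVELS

*Proof of Proposition 1(i).* Choose a maximizing $\psi$ for $\theta$ in the definition of $\kappa$, and put
$$\Gamma_k(b,d)=\psi(b)\,\partial_b\phi_k(b,d)+\psi(d)\,\partial_d\phi_k(b,d).$$
Since $|\psi|\le\frac12$, the map $\Gamma_k$ has norm at most one and is 4-Lipschitz for $\|\cdot\|_\infty$. It vanishes on the diagonal because $\phi_k$ does. In particular $\kappa\le M$, so $\tau\le1/20$.

By bottleneck stability (Cohen-Steiner et al., 2007), the diagrams of $x$ and $y$ can be matched, allowing diagonal points, so that each point moves by at most $\epsilon$. Each input has at most $M$ bars. Hence the sum of $\langle\theta,\Gamma_k\rangle$ over the bars of $y$ is at least $\kappa-8\epsilon M$.

The map $g=\mathrm{id}+\tau\psi$ is an increasing homeomorphism of $[0,1]$. Apply it to every coordinate of $y$. The result lies in $\mathcal B(x,\epsilon+\tau)$. Because the filtration is ordinal, each bar $(b,d)$ becomes $(g(b),g(d))$. The Taylor remainder is at most $\tau^2/2$ per bar. The score therefore increases by at least $\tau(\kappa-8\epsilon M)-\tau^2M/2\ge\tau\kappa/2$. □

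### B.2 NOISY IMAGES

*Proof of Proposition 1(ii).* Since $\phi_k(b,b)=0$, the hypothesis on the features implies that the vectors $\partial_d\phi_k(b,d)$ with $0<b<d<1$ span $\mathbb R^m$. Choose $m$ triples $(k,b,d)$ that give a basis. By continuity there are $c_1,\epsilon_1>0$ with the following property: for every $\theta\in\Sigma$, one of the triples has $|\langle\theta,\partial_d\phi_k\rangle|\ge c_1$ on the whole square of radius $3\epsilon_1$ around $(b,d)$. Decrease $\epsilon_1$ until, for each triple, the numbers $0,b,d,\frac{1+d}2,1$ are more than $6\epsilon_1$ apart.

In a block of pixels indexed by $\{-2,\dots,2\}^D$, let the *core* be $\{-1,0,1\}^{k+1}\times\{0\}^{D-k-1}$. Call the block an *island* for $(k,b,d)$ if its nominal values are within $\epsilon_1$ of

- $d$ at the center,
- $b$ on the rest of the core, and
- $\frac{1+d}2$ outside the core.

The grid contains at least $N/10^D$ disjoint blocks. Each is independently an island with probability at least $(2p\epsilon_1)^{5^D}$. By Chernoff's bound, every triple has at least $c_2N$ disjoint islands, except with probability at most $me^{-c_3N}$. Assume that this event holds.

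Take the triple assigned to $\theta$. Obtain $y'$ from $y$ by moving the centers of these islands by $\tau$, in the direction given by the sign of $\langle\theta,\partial_d\phi_k\rangle$. The two filtrations agree outside $J=[d-3\epsilon_1,d+3\epsilon_1]$.

Up to the end of $J$, each core is disconnected from the rest of the complex, so its homology is a direct summand. During $J$, the core is a $k$-sphere before its center enters and a ball afterwards. Entry of a center is thus surjective on homology, so it does not affect any rank $\beta(s,t)$ with $t$ beyond $J$. Consequently the diagrams of $y$ and $y'$ differ only in the death of one degree-$k$ bar per island, and that bar is born within $3\epsilon_1$ of $b$.

The score increases by at least $c_1c_2N\tau$. Take $\gamma_0=\min(1,c_1c_2,c_3)$. □

## C CONSTRUCTION OF THE POLYTOPE

*Proof of Theorem 3.* Cut the grid into blocks $I$ of side at most $\ell=\lceil24DR^2/\xi\rceil$, using at most $n/\ell$ cuts per direction. At most $2DR^2N/\ell$ cells have a support that meets two blocks. The other cells form the disjoint union of the complexes $K_I$.

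Let $\Delta_I(y)$ be the feature vector of $K_I$ at $y$ minus that at $x$. It depends only on the coordinates in $I$. By Lemma 1,
$$\Big\|\Phi(y)-\Phi(x)-\sum_I\Delta_I(y)\Big\|\le\tfrac12\xi\epsilon N\qquad(y\in A).\tag{6}$$

In each coordinate interval of $A$, choose $O(R/\xi)$ values that approximate every point within $\xi\epsilon/(12R)$. Let $Y_I$ be the resulting finite set of assignments on block $I$. Since $|K|\le RN$, Lemma 1 shows that rounding an input to these values changes $\sum_I\Delta_I$ by at most $\frac12\xi\epsilon N$. Hence the finite set $\Phi(x)+\sum_I\Delta_I(Y_I)$ is within Hausdorff distance $\xi\epsilon N$ of $\mathcal I$. Its convex hull
$$P=\Phi(x)+\sum_I\operatorname{conv}\Delta_I(Y_I)$$
is within the same distance of $\mathcal C$. Each block has $O(R/\xi)^{R\ell^D}$ assignments, and each assignment needs the persistence of a complex with at most $R\ell^D$ cells. This gives the operation count.

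For $z\in P$, find a basic feasible solution of
$$\lambda\ge0,\qquad\sum_{a\in Y_I}\lambda_{I,a}=1\ \text{ for all }I,\qquad\sum_{I,a}\lambda_{I,a}\Delta_I(a)=z-\Phi(x).$$
The number of its nonzero entries exceeds the number of blocks by at most $m$. So all but at most $m$ blocks select a single assignment. Use those assignments, and leave the exceptional blocks at their nominal values. Each exceptional block causes an error of at most $6\epsilon R\ell^D$, and (6) gives the stated bound. □

## D LOWER BOUNDS

### D.1 NONCONVEXITY FROM ISOPERIMETRY

*Proof of Proposition 2.* Suppose that the graph is connected and $\Delta$-regular, and that for some $a>0$ and $0<\alpha\le1$ its edge boundaries satisfy
$$|\partial W|\ge\Delta+a(|W|-1)^\alpha\qquad(1\le|W|\le3N/4).\tag{7}$$
Let $\beta=\Delta N/2-N+1$. Let $z$ be the midpoint of the feature vectors of the constant inputs $\frac12-\epsilon$ and $\frac12+\epsilon$. It prescribes average Betti numbers $(N+1)/2$ and $\beta/2$ on each of the two windows.

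Suppose that some input has features within $\zeta\epsilon$ of $z$, where $\zeta\le N/8$. Both Betti curves are monotone, so their values $b_0,b_1$ at time $\frac12$ lie between the two window averages. These values are therefore within $\zeta$ of the prescribed ones. The graph at time $\frac12$ has rank $r=N-b_0$ and $e=r+b_1$ edges. Thus $N/4\le r\le3N/4-1$, and
$$e-\tfrac\Delta2r=b_1-\big(\tfrac\Delta2-1\big)r\ge\tfrac\Delta4-\tfrac\Delta2\zeta .$$

Let $W_i$ be the components of that graph. Then $r=\sum_i(|W_i|-1)$ and $2e\le\sum_i(\Delta|W_i|-|\partial W_i|)$. By (7) and subadditivity of $t\mapsto t^\alpha$,
$$e-\tfrac\Delta2r\le\tfrac12\sum_i(\Delta-|\partial W_i|)\le-\tfrac a2r^\alpha .$$
Hence $\zeta\ge a(N/4)^\alpha/\Delta$. It remains to check (7) in the two families.

*Tori.* A subset of the $D$-dimensional grid with $|W|\le N/2$ has $|\partial W|\ge|W|^{1-1/D}$ (Bollobás & Leader, 1991). Passing to complements gives $|\partial W|\ge\frac13|W|^{1-1/D}$ on the torus for $|W|\le3N/4$. This implies (7) with $\alpha=1-1/D$ once $|W|$ exceeds a constant.

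Singletons give equality in (7). For large $N$, any other set of bounded size meets at least $D+1$ axis-parallel cycles and contains none of them. It therefore has $|\partial W|\ge2D+2$, which suffices for small $a$. Folding each axis cycle onto a path places neighbors at distance at most two, so the filtration is local.

*Ramanujan graphs.* There are arbitrarily large simple 14-regular graphs with second eigenvalue at most $2\sqrt{13}$ (Lubotzky et al., 1988). The spectral bound $|\partial W|\ge(14-2\sqrt{13})|W|(1-|W|/N)$ gives $|\partial W|\ge1.6|W|$ for $|W|\le3N/4$. For $|W|\le13$ we use $|\partial W|\ge|W|(15-|W|)$ instead. Together they give (7) with $\alpha=1$ and $a=0.6$. Finally, $\omega=(N-1)+\beta=7N$. □

### D.2 HARDNESS

*Proof of Proposition 3.* Let $H$ have $c(H)$ components and independence number $\alpha(H)$. Give every vertex nominal value $\frac12$, let each edge enter with its later endpoint, and put $\Phi(y)=\int_0^1\beta_0^y(t,t)\,dt$.

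An induced subgraph has between $0$ and $\alpha(H)$ components. Either extreme can be held throughout $[\frac12-\epsilon,\frac12+\epsilon)$. So for $\epsilon\le\frac12$,
$$\mathcal I_\epsilon=\big[\,\Phi(x)-c(H)\epsilon,\ \ \Phi(x)+(2\alpha(H)-c(H))\epsilon\,\big].$$
The growth rate is $c(H)$, up to $\frac14$. The query $\mathbf 1[z\ge\Phi(x)+\frac18]$ has flip radius
$$r_q^\star=\frac1{8\,(2\alpha(H)-c(H))}.$$

(a) Let $G$ be a cubic graph on $n$ vertices, and obtain $H$ by adding $n$ isolated vertices. Then $c(H)\ge n$ and $2\alpha(H)-c(H)=2\alpha(G)-c(G)+n$. Since $\alpha(G)\ge n/4$, a $(1+\delta_0)$-approximation of the radius approximates $\alpha(G)$ within a factor $1+O(\delta_0)$. For a small fixed $\delta_0$ this is NP-hard (Chlebík & Chlebíková, 2006).

(b) Place vertex $i$ of $G$ at the point $(i,i)$ of an $n\times n$ grid. Route each edge $ij$ with $i<j$ along row $i$ and then along column $j$. Each grid point lies on at most six routes. Subdivide each edge twice at every grid point of its route, and add one isolated vertex per grid point.

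The resulting filtration is local with an absolute range, and its growth rate is at least $n^2$. Each double subdivision and each isolated vertex raises the independence number by exactly one. The exact flip radius therefore determines $\alpha(G)$. □
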